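# Two-sample Pólya Tree Bayes Factors: Detection Boundaries and Minimax Testing with Independent Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far apart two distributions must be before an untruncated Pólya tree Bayes factor favours the hypothesis that they differ. The densities are defined on $[0,1)^d$ and bounded away from zero and infinity. For Hölder densities, the default parameters $cm^2$ and nearly equal sample sizes with total $n$, the verdict changes at Jensen–Shannon divergence $(\log 2)^2/\{2c(\log n)^3\}$, times a periodic factor within $10^{-10}$ of one. We then show that modelling the two distributions independently does not force this slow rate. If the tree under the null has one more split than the trees under the alternative, the complexity penalties of the two hypotheses cancel. For equal sample sizes, every $d$ and every known smoothness $s\ge d/4$, we construct two Pólya trees, not depending on $n$, whose closed-form Bayes factor attains the minimax testing rate. It is uniformly consistent under the null, and against $s$-Hölder alternatives at $L_2$ distance $n^{-2s/(4s+d)}$ times a prescribed factor that may diverge arbitrarily slowly.

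## 1 Introduction

The two-sample problem asks whether two sets of measurements come from the same distribution. We observe independent i.i.d. samples $\mathbf y^{(1)}$ from $F^{(1)}$ and $\mathbf y^{(2)}$ from $F^{(2)}$, of sizes $n_1$ and $n_2$, and compare

$$H_0:F^{(1)}=F^{(2)}\qquad\text{with}\qquad H_1:F^{(1)}\ne F^{(2)}.$$

Write $n=n_1+n_2$ and let $\mathbf y^{(1,2)}$ be the pooled sample. Holmes, Caron, Griffin and Stephens (2015) gave the common distribution under $H_0$ a Pólya tree prior, and modelled the two distributions under $H_1$ as independent draws from that same prior. The resulting Bayes factor has the form

$$BF=\frac{p_0(\mathbf y^{(1,2)})}{p_1(\mathbf y^{(1)})\,p_2(\mathbf y^{(2)})},\tag{1}$$

where each marginal likelihood is a finite product of gamma functions. They proved consistency for trees truncated at a fixed depth, and gave numerical evidence for the untruncated test. The construction has since been adapted to several samples (Chen and Hanson, 2014), to independence testing (Filippi and Holmes, 2017) and to causal discovery (Boeken and Mooij, 2020).

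Consistency does not tell us how small a difference $\Pr(H_0\mid\mathbf y^{(1,2)})$ can reveal. In the simulations of Merchant, Hart and Choi (2020), the Pólya tree Bayes factor can continue to favour $H_0$ under sizeable departures. The benchmark is known. For densities of Hölder smoothness $s$ in $d$ dimensions, the minimax $L_2$ separation rate is $n^{-2s/(4s+d)}$ (Ingster, 1987; Arias-Castro, Pelletier and Saligrama, 2018). This is faster than the rate $n^{-s/(2s+d)}$ for estimating either density. Since (1) charges $H_1$ for learning a second density from scratch, one might expect the benchmark to be out of its reach.

We show that it can be reached. All our results concern fixed partitions and densities bounded above and below. We first expand the log marginal likelihood of an infinite Pólya tree at a Hölder density. The expansion locates the detection boundary of the default test, which for nearly equal sample sizes lies at $L_2$ distance of order $(\log n)^{-3/2}$.

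The expansion also suggests a remedy. When $n_1=n_2$, the pooled sample at level $m+1$ of the tree has as many cells, with about as many points in each, as the two separate samples have at level $m$. If the parameters of the null prior are delayed by one level, the penalties of the two hypotheses therefore cancel, although each depends on the unknown density. With suitable parameters this gives the minimax rate for $d/4<s\le1$. Reordering the splits extends the result to every $s\ge d/4$, for equal sample sizes. In both cases $s$ is assumed known, the priors do not depend on $n$, and the Bayes factor is used without calibration.

Section 2 introduces the priors and expands their marginal likelihood. Section 3 derives detection boundaries for the default prior and for matched priors. Section 4 treats higher smoothness, and Section 5 compares choices of the parameters. Section 6 discusses related work and Section 7 concludes. Proofs are in the Appendix.

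## 2 Pólya tree priors

We work on $\Omega=[0,1)^d$ with trees centred on the uniform distribution. A tree on the real line built on the quantiles of a fixed continuous distribution $G$ reduces to this case through $y\mapsto G(y)$. Our assumptions then apply to the density of $G(Y)$.

**Definition 2.1.** Let $q\ge1$ be an integer and $\alpha=(\alpha_m)_{m\ge1}$ a positive sequence. Cut $\Omega$ into $q$ equal slabs and give their masses a symmetric Dirichlet distribution. Then halve every cell repeatedly, cycling through the coordinates. At each junction of the $m$th round, the mass is divided in proportions $\theta$ and $1-\theta$, where $\theta\sim\mathrm{Beta}(\alpha_m,\alpha_m)$ independently of all other variables. We denote the resulting prior by $PT(q,\alpha)$.

The usual Pólya tree (Ferguson, 1974; Lavine, 1992) has $q=1$. The fixed Dirichlet parameter and the coordinate at which the cycle starts do not affect our results, and we suppress them. With this convention,

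$$PT(1,\alpha)=PT(2,\alpha'),\qquad\text{where }\alpha'_m=\alpha_{m+1}.\tag{2}$$

We call $\alpha$ *regular* if it is within constant factors of a nondecreasing sequence whose successive ratios are bounded. Examples are $cm^2$ and $c2^{\gamma m}$ with $\gamma\ge0$. Put

$$m_n=\min\{m:2^m\alpha_m\ge n\},\qquad J_n=2^{m_n},\qquad \omega_m=\min\Big\{1,\frac{n}{2^m\alpha_m}\Big\}.$$

The data outweigh the prior down to level $m_n$, so $J_n$ is the effective number of parameters.

For $L>1$, let $\mathcal F(L)$ be the set of densities with $1/L\le f\le L$. Let $\mathcal F^s(L)$ consist of those whose Hölder norm $\|f\|_{C^s}$ is also at most $L$. The symbols $\lesssim$, $\asymp$, $O_P$ and $o_P$ are understood uniformly over the class under discussion.

### 2.1 The marginal likelihood

Define

$$g_a(k)=\sum_{j=0}^{k-1}\log(1+j/a),\qquad \psi_a(k,l)=g_a(k)+g_a(l)-g_{2a}(k+l).$$

Suppose that a junction divides a cell into two parts of equal volume with a $\mathrm{Beta}(a,a)$ variable, and that the parts contain $k$ and $l$ observations. By conjugacy it contributes $\psi_a(k,l)$ to the log marginal density $\log p(\mathbf y)$. This term vanishes when $k+l\le1$, so distinct observations give a finite sum.

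For independent Poisson variables $N_0,N_1$ of mean $\lambda$, set

$$\rho_a(\lambda)=-\mathbb E\,\psi_a(N_0,N_1),\qquad R_\alpha(t)=\sum_{m\ge1}2^{m-1}\rho_{\alpha_m}(t2^{-m}).$$

Thus $\rho_a(\lambda)$ is the expected loss of log likelihood at a junction whose true proportions are equal. The error from treating all junctions in this way will be controlled by

$$D_n=\sum_{m\ge1}D_{n,m},\qquad D_{n,m}=\min(n,2^m\alpha_m)\,2^{-2sm/d}.$$

**Theorem 2.1.** *Let $\alpha$ be regular and $0<s\le1$. If $\mathbf y$ is an i.i.d. sample of size $n$ from $f\in\mathcal F^s(L)$, its marginal density under $PT(q,\alpha)$ satisfies*

$$\log p(\mathbf y)=\sum_{j=1}^n\log f(y_j)-q\int_\Omega R_\alpha\{nf(y)/q\}\,dy+O_P\big(\sqrt{J_n}+D_n\big).$$

**Proof.** See Appendix. ∎

The penalty has order $J_n$, while the remainder has order $\sqrt{J_n}$ for sufficiently smooth $f$. Removing the penalty from (1) will therefore improve the rate of the test.

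## 3 The detection boundary of the Bayes factor

Under $H_0$ we give the common distribution the prior $PT(q_0,\alpha^0)$. Under $H_1$ we take $F^{(i)}\sim PT(q_i,\alpha)$ independently. The prior odds are fixed, and the proportions $\beta_i=n_i/n$ stay bounded away from zero. For true densities $f_1,f_2$, write

$$\bar f=\beta_1f_1+\beta_2f_2,\qquad \mathrm{JS}=\sum_{i=1}^2\beta_i\int f_i\log(f_i/\bar f).$$

On $\mathcal F(L)$ this Jensen–Shannon divergence satisfies $\mathrm{JS}\asymp\|f_1-f_2\|_2^2$.

**Theorem 3.1.** *Let $\alpha$ be regular, $\alpha^0_m\asymp\alpha_m$ and $0<s\le1$. For $f_1,f_2\in\mathcal F^s(L)$,*

$$\log BF=U_n(f_1,f_2)-n\,\mathrm{JS}+O_P\big(\sqrt{J_n}+D_n+\sqrt{n\,\mathrm{JS}}\big),$$

*where*

$$U_n(f_1,f_2)=\int\Big\{q_1R_\alpha\Big(\frac{n_1f_1}{q_1}\Big)+q_2R_\alpha\Big(\frac{n_2f_2}{q_2}\Big)-q_0R_{\alpha^0}\Big(\frac{n\bar f}{q_0}\Big)\Big\}.$$

**Proof.** See Appendix. ∎

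We say that the test has *detection radius* $\delta_n$ on a class if there are constants $c_1,c_2>0$ for which the following limits hold in probability, uniformly over pairs in the class:

- $\Pr(H_0\mid\mathbf y^{(1,2)})\to1$ when $\|f_1-f_2\|_2\le c_1\delta_n$;
- $\Pr(H_0\mid\mathbf y^{(1,2)})\to0$ when $\|f_1-f_2\|_2\ge c_2\delta_n$.

The first requirement includes consistency under the null.

### 3.1 The default prior

Let $\vartheta=2\pi/\log2$ and define

$$P(x)=\log2\sum_{k\in\mathbb Z}\frac{2^kx}{(1+2^kx)^2}=1+2\sum_{k\ge1}\frac{\pi k\vartheta}{\sinh(\pi k\vartheta)}\cos(k\vartheta\log x).\tag{3}$$

Since $\pi\vartheta>28.4$, we have $|P-1|<10^{-10}$.

**Theorem 3.2.** *Let all three priors be $PT(1,\alpha)$ with $\alpha_m=cm^2$, and let $0<s\le1$.*

*(a) If $|n_1-n_2|=o(n/\sqrt{\log n})$, then for $f_1,f_2\in\mathcal F^s(L)$,*

$$n^{-1}\log BF=T_n-\mathrm{JS}+o_P(T_n+\mathrm{JS}),$$

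*where*

$$T_n=\frac{(\log2)^2}{2c(\log n)^3}\int\bar f\;P\Big(\frac{n\bar f}{c(\log_2n)^2}\Big).$$

*In particular the detection radius is $(\log n)^{-3/2}$.*

*(b) Suppose that a design is given for every $n$, with $n_1/n\to\beta\in(0,1)$ and $\beta\ne1/2$. Let $f_1=f_2=f\in\mathcal F^s(L)$ satisfy $\int f^{1+\mathrm i\vartheta}\ne0$, as the uniform density does. Then $\Pr(H_0\mid\mathbf y^{(1,2)})$ tends in probability to one along a subsequence and to zero along another.*

**Proof.** See Appendix. ∎

Under the assumptions of part (a), the untruncated test is consistent under both hypotheses. However, detecting a difference of $L_2$ size $\delta$ requires $\log n$ of order $\delta^{-2/3}$. Part (b) shows that a balance condition is needed. The oscillation responsible has an extremely small amplitude, and we do not suggest that it matters at realistic sample sizes.

### 3.2 Matched priors

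We call the priors *matched* to the design if

$$q_0=q_1+q_2,\qquad \frac{n_1}{q_1}=\frac{n_2}{q_2},\qquad \alpha^0_m=(1+\epsilon_m)\alpha_m,$$

with $\epsilon_m\ge0$ bounded. The two hypotheses then have the same number of junctions at each level. The priors depend on the allocation ratio but not on $n$. If $\epsilon_m\equiv0$, then $U_n(f,f)=0$ for every $f$. A small positive $\epsilon_m$ restores enough preference for $H_0$ to overcome the noise.

**Theorem 3.3.** *For matched priors, under the assumptions of Theorem 3.1,*

$$\bar U_n:=U_n(\bar f,\bar f)\asymp\sum_{m\ge1}2^m\epsilon_m\omega_m^2 .$$

*If $\sqrt{J_n}+D_n=o(\bar U_n)$ and $\alpha_m\to\infty$, then*

$$\log BF=\bar U_n-n\,\mathrm{JS}+o_P(\bar U_n+n\,\mathrm{JS}).$$

*The condition $\alpha_m\to\infty$ may be replaced by the requirement that $\inf_m\alpha_m$ exceed a constant depending on $L,q_1,q_2$. In that case $n\,\mathrm{JS}$ is multiplied by a nonrandom factor in $[1/2,3/2]$.*

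**Proof.** See Appendix. ∎

Call $(\ell_m)$ *slow* if $\ell_0=1$, $1\le\ell_{m+1}/\ell_m\le2^{1/4}$ and $\ell_m\to\infty$. Write $\ell(n)=\ell_{m_n}$. This factor can be made to diverge more slowly than any prescribed divergent sequence.

**Corollary 3.4.** *Let $d/4<s\le1$, let $(\ell_m)$ be slow, and use matched priors with*

$$\alpha_m=c\,2^{(2s/d-1/2)m},\qquad\epsilon_m=\ell_m2^{-m/2}.$$

*Then the detection radius on $\mathcal F^s(L)$ is $\ell(n)^{1/2}\,n^{-2s/(4s+d)}$.*

**Proof.** See Appendix. ∎

No test has vanishing error probabilities at separation $c_1n^{-2s/(4s+d)}$ when $c_1$ is small (Arias-Castro et al., 2018, Theorem 3). That bound is proved with small perturbations of the uniform density, so it applies to $\mathcal F^s(L)$. The radius in Corollary 3.4 is therefore optimal up to the factor $\ell(n)^{1/2}$.

## 4 A procedure for higher smoothness

The restriction $s\le1$ arises because the matched null tree has finer cells than the trees under $H_1$. It approximates the pooled density better, and for a piecewise constant approximation this advantage does not diminish when $s$ increases beyond one.

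We remove the advantage by making the additional split nearly uninformative. It will read a binary digit far beyond the current resolution. No single digit stays remote at every level, so the trees must exchange digits from time to time.

Let $\xi_1,\xi_2,\ldots$ be the binary digits of $y\in\Omega$, with the $d$ coordinates interleaved. For $m\ge1$, let $u(m)$ be the least element of $\{2^{2^k}:k\ge0\}$ that is at least $m$, and put $e(m)=u(m)^2$. Define two partitions:

- $\mathcal P_m$ is generated by $\xi_1,\ldots,\xi_{m-1}$ and $\xi_{u(m)}$;
- $\mathcal Q_m$ is generated by these digits together with $\xi_{e(m)}$.

Each sequence is nested and gains one digit at each step. Indeed, if $u(m)>m$, both gain $\xi_m$ in passing to level $m+1$. If $u(m)=m$, then $\mathcal P_{m+1}$ gains $\xi_{m^2}$ and $\mathcal Q_{m+1}$ gains $\xi_{m^4}$. Both sequences generate the Borel sets. Every $B\in\mathcal P_m$ is the union of two cells $B^0,B^1\in\mathcal Q_m$.

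Take $\alpha_m=c\,2^{(2s/d-1/2)m}$ and a slow sequence $(\ell_m)$. Put $\mathcal P_0=\mathcal A_0=\{\Omega\}$. For $m\ge1$, choose a set $\mathcal A_m\subset\mathcal P_m$ of $\lceil\ell_m2^{m/2}\rceil$ cells whose parents lie in $\mathcal A_{m-1}$. This is possible because the required number at most doubles at each step.

Under $H_1$, the two distributions are independent Pólya trees on $(\mathcal P_m)$, with parameter $\alpha_m$ for the splits that create $\mathcal P_m$. Under $H_0$ we use the following Pólya tree. A split with parameter $a$ always uses a $\mathrm{Beta}(a,a)$ variable.

**Algorithm 1: the tree under $H_0$.** For $m=1,2,\ldots$:

1. Split each cell of $\mathcal A_{m-1}$ into its two children in $\mathcal P_m$, with parameter $2\alpha_m$.
2. If such a child $B$ is not in $\mathcal A_m$, split it into $B^0$ and $B^1$, with parameter $\alpha_m$.
3. Outside the union of $\mathcal A_{m-1}$, the current cells belong to $\mathcal Q_{m-1}$. Split each into its two children in $\mathcal Q_m$, with parameter $\alpha_m$.

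The additional split is thus present everywhere except on the cells of $\mathcal A_m$, which supply the preference for $H_0$. The Bayes factor is again a finite product. For $s>d/4$ both priors give absolutely continuous distributions almost surely, because the reciprocal parameters are uniformly summable along the branches (Kraft, 1964).

**Theorem 4.1.** *Let $d\ge1$, $s\ge d/4$ and $n_1=n_2$. Use the priors above and put $\delta_n=\ell(n)^{1/2}n^{-2s/(4s+d)}$. For every $L>1$ and $s_0\in(0,1]$ there are $c_1,c_2>0$ such that the following limits hold in probability.*

*(a) $\Pr(H_0\mid\mathbf y^{(1,2)})\to1$ uniformly over $f_1,f_2\in\mathcal F(L)$ with $\|f_1-f_2\|_2\le c_1\delta_n$.*

*(b) $\Pr(H_0\mid\mathbf y^{(1,2)})\to0$ uniformly over $f_1,f_2\in\mathcal F^{s_0}(L)$ with $\|f_1-f_2\|_{C^s}\le2L$ and $\|f_1-f_2\|_2\ge c_2\delta_n$.*

*In particular, the detection radius on $\mathcal F^s(L)$ is $\delta_n$.*

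**Proof.** See Appendix. ∎

Consistency under the null requires no smoothness. Under the alternative only the difference needs smoothness $s$. The densities themselves may have an arbitrarily small Hölder exponent, and hence an arbitrarily slow polynomial rate of estimation.

## 5 Sensitivity to the parameters

When $n_1=n_2$, identity (2) shows that using one prior throughout is itself a matched specification, with $\epsilon_m=\alpha_{m+1}/\alpha_m-1$. The growth of $\alpha$ then determines both the resolution of the test and its preference for $H_0$. Allowing a different prior under $H_0$ separates these two roles.

**Corollary 5.1.** *Let $n_1=n_2$, $0<s\le1$, and let $(\ell_m)$ be slow. The detection radii on $\mathcal F^s(L)$ are as in the table. "Common" means that all three priors are $PT(1,\alpha)$. "Delayed" means matched priors with $q_1=q_2=1$ and $\epsilon_m=\ell_m2^{-m/2}$.*

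| Priors | Parameters | Condition | Detection radius |
|---|---|---|---|
| Common | $\alpha_m=cm^2$ | none | $(\log n)^{-3/2}$ |
| Common | $\alpha_m=c2^{\gamma m}$ | $0<\gamma<2s/d$ | $n^{-\gamma/(2+2\gamma)}$ |
| Common | $\alpha_{m+1}=(1+\ell_m2^{-m/2})\alpha_m$ | $s\ge d/4$, $\alpha_1$ large given $L$ | $\ell(n)^{1/2}n^{-1/4}$ |
| Delayed | $\alpha_m=cm^2$ | $s>d/4$ | $\ell(n)^{1/2}n^{-1/4}(\log n)^{-1/2}$ |
| Delayed | $\alpha_m=c2^{(2s/d-1/2)m}$ | $s>d/4$ | $\ell(n)^{1/2}n^{-2s/(4s+d)}$ |

**Proof.** See Appendix. ∎

No fixed choice of $c$ changes the rate of the default test. The fourth row keeps the default model for $H_1$ and changes only the null prior, which makes the radius polynomial.

The third row uses the formula of Holmes et al. (2015) with a bounded parameter sequence. Such a tree generates singular distributions. Nevertheless, for sufficiently slow $(\ell_m)$ its radius is smaller than the density estimation rate when $d/4\le s<d/2$, and it has the minimax exponent at $s=d/4$.

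## 6 Discussion and related work

Ma and Wong (2011) and Soriano and Ma (2017) improve on independent Pólya trees by coupling the two distributions under $H_1$, so that shared features are learned once. Coupling also helps to locate differences and to estimate the distributions. Our results show that, for known $s\ge d/4$ and equal sample sizes, it is not necessary for the optimal testing rate. What we give up is the assumption that the distributions under both hypotheses are drawn from a single prior.

Holmes et al. (2015) and Chen and Hanson (2014) also use Bayes factors as statistics with a frequentist critical value. A calibrated test may reject while the posterior probability of $H_0$ is close to one. Our boundaries concern that posterior probability and say nothing against calibrated tests.

Theorem 2.1 is a counterpart for infinite trees of the parametric expansion of Clarke and Barron (1990). Castillo (2017) obtains optimal posterior contraction for Pólya trees in one dimension with $\alpha_m=m2^{2sm}$. The parameters in Corollary 3.4 grow more slowly, as testing calls for finer resolution than estimation. Periodic terms like (3) are familiar in the analysis of digital trees (Flajolet, Gourdon and Dumas, 1995).

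The remote digit in Section 4 acts as an artificial group label. It is related in this respect to Monte Carlo permutation tests (Dwass, 1957) and to knockoff variables (Barber and Candès, 2015), although here it belongs to a fixed prior and no randomization is used. Doubling the parameter when two groups are pooled is the equivalent sample size rule of Heckerman, Geiger and Chickering (1995). The choice of resolution and the final approximation step in the proof of Theorem 4.1 follow the analysis of chi-squared tests by Ingster (1987) and Arias-Castro et al. (2018).

## 7 Conclusions

For densities bounded above and below, the sensitivity of the Pólya tree tests studied here is governed by the difference between the complexity penalties of the two hypotheses. With the default prior and balanced samples this difference gives a logarithmic detection radius. Matching the trees reduces it to just above the sampling noise, and yields a closed-form posterior probability that separates the hypotheses at the minimax rate.

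We have not obtained adaptation to unknown $s$, the range $s<d/4$, or unequal sample sizes when $s>1$. Densities that vanish or are unbounded relative to the centring distribution, and partitions chosen from the data, are also outside our results. The trees of Section 4 read digits that rounded data may not carry, so the matched priors of Section 3.2 are the more natural candidates for practice.

## Appendix: Proofs

### Preliminaries

Regularity of $\alpha$ implies $\inf_m\alpha_m>0$, $J_n\alpha_{m_n}\asymp n$, $m_n\asymp\log n$ and $\omega_m\lesssim\min(1,2^{m_n-m})$. Hence

$$\sum_m2^{m/2}\omega_m\lesssim\sqrt{J_n},\qquad\sum_m2^m\omega_m^2\asymp J_n,\qquad\log n\lesssim\sqrt{J_n}.\tag{4}$$

Write $\Delta\phi(k)=\phi(k+1)-\phi(k)$. For $N\sim\mathrm{Poi}(\lambda)$ and $\phi$ of polynomial growth, put $\bar\phi(\lambda)=\mathbb E\phi(N)$. Then $\bar\phi'(\lambda)=\mathbb E\Delta\phi(N)$. For independent Poisson variables $N_j$ with means $\lambda_j$, we use the Poincaré inequality (Last and Penrose, 2017, Chapter 18):

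$$\operatorname{Var}\phi(N_1,\ldots,N_k)\le\sum_j\lambda_j\,\mathbb E(\Delta_j\phi)^2.\tag{5}$$

*Transfer from Poisson samples.* Let $C$ be a set with $F(C)$ bounded away from one. Compare the part of an i.i.d. sample of size $n$ that falls in $C$ with a Poisson process of intensity $nF$ on $C$. On configurations of $k$ points, the likelihood ratio is

$$\frac{\Pr[\mathrm{Poi}\{n(1-F(C))\}=n-k]}{\Pr\{\mathrm{Poi}(n)=n\}},$$

which is bounded by Stirling's formula. Thus an $O_P$ bound for a function of the points in $C$ passes from the Poisson model to fixed sample sizes. The same holds for two independent samples.

**Lemma A.1.** *Fix $a_*>0$. The following hold uniformly in $a\ge a_*$ and $\lambda>0$, with $N\sim\mathrm{Poi}(\lambda)$.*

*(i) $\mathbb E(a+N)^p\asymp(a+\lambda)^p$ for each real $p$, and $\mathbb E\{(N-\lambda)^2/(a+N)\}\lesssim\lambda/(a+\lambda)$.*

*(ii) $\bar g_a''(\lambda)=(a+\lambda)^{-1}+O\{(a+\lambda)^{-2}\}$ and $|\rho_a''(\lambda)|\lesssim(a+\lambda)^{-2}$.*

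*(iii) For $a<a'\le\infty$, with $\rho_\infty=0$,*

$$-\partial_a\rho_a'(\lambda)\asymp\frac{\lambda}{(a+\lambda)^3},\qquad \rho_a(\lambda)-\rho_{a'}(\lambda)\asymp\int_a^{a'}\frac{\lambda^2}{2(v+\lambda)^2}\,\frac{dv}{v}.$$

*In both relations the ratio of the two sides tends to one as $a\to\infty$, uniformly in $\lambda$ and $a'$.*

**Proof.** (i) The upper moment bounds follow from $\mathbb EN^p\lesssim(1+\lambda)^p$ for $p>0$, and from $\Pr(N<\lambda/2)\le e^{-\lambda/8}$ for $p<0$. The lower bounds follow from $\mathbb EX\ge1/\mathbb EX^{-1}$. For the second assertion, use Cauchy–Schwarz when $\lambda\ge1$, and $a+N\gtrsim a+\lambda$ when $\lambda<1$.

(ii) We have $\bar g_a''(\lambda)=\mathbb E\log\{1+1/(a+N)\}$ and

$$\mathbb E\frac1{a+N}-\frac1{a+\lambda}=\frac1{(a+\lambda)^2}\,\mathbb E\frac{(N-\lambda)^2}{a+N}.$$

Part (i) gives the first claim. Since $\rho_a(\lambda)=\bar g_{2a}(2\lambda)-2\bar g_a(\lambda)$, the leading terms cancel in $\rho_a''$.

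(iii) With $N_0,N_1$ independent $\mathrm{Poi}(\lambda)$,

$$\rho_a'(\lambda)=\mathbb E\Big\{2\log\Big(a+\frac{N_0+N_1}2\Big)-\log(a+N_0)-\log(a+N_1)\Big\}.$$

Differentiation in $a$ gives

$$-\partial_a\rho_a'(\lambda)=\frac{\lambda}{(a+\lambda)^3}\,\mathbb E^*V,\qquad V=\frac{2(a+\lambda)^3}{(a+N_0)(a+N_1)(2a+N_0+N_1)},$$

where $\mathbb E^*$ is expectation under the probability measure with density $(N_0-N_1)^2/(2\lambda)$.

If $\lambda\ge1$, this density is bounded in $L_2$. By (i), $V$ and $1/V$ are bounded in every $L_p$. Also $V\to1$ in probability as $a\to\infty$, uniformly in $\lambda$, because $(a+N)/(a+\lambda)$ has mean one and variance at most $1/(4a)$.

If $\lambda<1$, then $N_0+N_1$ has bounded moments under $\mathbb E^*$, while $V\lesssim1$ and $1/V\lesssim(1+N_0+N_1)^3$.

In both cases $\mathbb E^*V$ and $\mathbb E^*(1/V)$ are bounded, so $\mathbb E^*V\asymp1$, and $\mathbb E^*V\to1$ uniformly. The second relation follows by integrating in $\lambda$ and $a$, using $\rho_a(0)=0$ and $\rho_a(\lambda)\to0$ as $a\to\infty$. ∎

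Part (ii) and (4) give

$$|R_\alpha''(t)|\lesssim\sum_m\frac{2^m}{(2^m\alpha_m+t)^2}\lesssim\frac{J_n}{n^2}\qquad\text{for }t\asymp n.\tag{6}$$

If $\inf_m\alpha_m\ge a\ge1$, the first inequality also gives $|R_\alpha''(t)|\le C/(at)$ with an absolute constant $C$.

### Proof of Theorem 2.1

At a junction of level $m$, write $(1\pm\eta)/2$ for the true conditional probabilities, $N_0,N_1$ for the counts and $a=\alpha_m$. Define

$$z=N_0\log(1+\eta)+N_1\log(1-\eta)-\psi_a(N_0,N_1).$$

The cell averages of $f$ converge uniformly to $f$. Hence $\sum_j\log f(y_j)-\log p(\mathbf y)$ is the sum of $z$ over the junctions of levels $m\ge2$, plus a term involving only the $2q$ cells of level one.

For fixed $a$, Stirling's formula gives

$$g_a(k)=k\log(k/a)-k+O\{\log(k+2)\}.\tag{7}$$

The level-one term is therefore $-\sum_BN_B\log\{N_B/(nF(B))\}+O(\log n)$. The sum lies between zero and Pearson's statistic, so this term is $O_P(\log n)$. The term $m=1$ in $R_\alpha$ is $O(\log n)$ by Lemma A.1(iii).

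Each level-one cell has mass bounded away from one. By the transfer argument, applied to each of these cells separately, we may treat the remaining junctions under Poisson sampling. Then $N_0,N_1$ are independent with means $\lambda_0=\lambda(1+\eta)$ and $\lambda_1=\lambda(1-\eta)$, where $\lambda\asymp n2^{-m}$. Moreover $|\eta|\lesssim2^{-sm/d}$, and $|\eta|$ is bounded away from one.

*Mean.* With $\varphi(v)=v\log v-\bar g_a(v)$,

$$\mathbb Ez-\rho_a(\lambda)=\varphi(\lambda_0)+\varphi(\lambda_1)-2\varphi(\lambda).$$

Lemma A.1(ii) gives $|\varphi''(v)|\lesssim a/\{v(a+v)\}$, so the right side is $O\{\eta^2\min(\lambda,a)\}$.

Next, $\lambda$ is the average of $nf/(q2^m)$ over the cell being split. By Taylor's theorem and Lemma A.1(ii), replacing $\rho_a(\lambda)$ by the cell average of $\rho_a\{nf/(q2^m)\}$ makes an error of order at most

$$2^{-2sm/d}\frac{\lambda^2}{(a+\lambda)^2}\lesssim2^{-2sm/d}\min(\lambda,a).$$

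There are $q2^{m-1}$ junctions at level $m$. Their means thus add to

$$q2^{m-1}\int\rho_{\alpha_m}\{nf/(q2^m)\}+O(D_{n,m}).$$

*Variance.* Adding one point to the first child changes $z$ by

$$\Delta_0z=\log\Big(1+\frac{\eta a}{a+\lambda_0}\Big)-\log\frac{a+N_0}{a+\lambda_0}+\log\frac{2a+N_0+N_1}{2a+2\lambda}.$$

The first term is $O\{|\eta|a/(a+\lambda)\}$. By $\log^2x\le(x-1)^2/x$ and Lemma A.1(i), the other two have second moments $O\{\lambda/(a+\lambda)^2\}$. The same bounds hold for $\Delta_1z$, and (5) gives

$$\operatorname{Var}z\lesssim\omega_m^2+\eta^2\min(\lambda,a).$$

Junctions at one level are independent. By Minkowski's inequality over levels, the standard deviation of the sum is at most a constant times

$$\sum_m\big(2^{m/2}\omega_m+\sqrt{D_{n,m}}\big).$$

Beyond $m_n$ the terms $D_{n,m}$ decrease geometrically, up to constants. Hence $\sum_m\sqrt{D_{n,m}}\lesssim m_n+D_n$. The theorem follows from (4) and Chebyshev's inequality. ∎

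### Proof of Theorem 3.1

Theorem 2.1 applies to each separate sample. We check that it also applies to the pooled sample, with density $\bar f\in\mathcal F^s(L)$.

Generate $n$ independent labels, equal to $i$ with probability $\beta_i$, and draw each observation from the corresponding $f_i$. The observations are i.i.d. from $\bar f$. Let $K$ count the labels equal to one. Conditioning on $K=n_1$ gives the two-sample model, up to order.

Given the observations, $K$ is a sum of independent Bernoulli variables with probabilities bounded away from zero and one. Its characteristic function has modulus at most $e^{-c_3nv^2}$ for $|v|\le\pi$, for some $c_3>0$. Therefore

$$\Pr(K=n_1\mid\text{observations})\lesssim n^{-1/2}\asymp\Pr(K=n_1).$$

Conditioning thus increases the probability of an event concerning the pooled sample by at most a constant factor, as required.

Subtracting the three expansions leaves $U_n(f_1,f_2)$, the remainders, and minus

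$$\sum_{i=1}^2\sum_{j=1}^{n_i}\log\{f_i(y^{(i)}_j)/\bar f(y^{(i)}_j)\}.$$

This sum has mean $n\,\mathrm{JS}$ and variance $O(n\|f_1-f_2\|_2^2)=O(n\,\mathrm{JS})$. ∎

### Proof of Theorem 3.2

Here $J_n\asymp n/(\log n)^2$, and $\sqrt{J_n}+D_n=O(n^{1-b})$ for some $b>0$. Put $M=\log_2n$ and

$$r(x)=\tfrac12\Big\{\log(1+x)-\frac x{1+x}\Big\},\qquad Q(x)=\sum_{k\in\mathbb Z}\frac{r(2^kx)}{2^kx}.$$

For $a'=\infty$, the integral in Lemma A.1(iii) equals $r(\lambda/a)$.

Let $t\asymp n$. Since $r(x)\lesssim\min\{x^2,\log(1+x)\}$, the levels with $|m-M|>\sqrt M$ contribute $O(nM2^{-\sqrt M})=o(n/M^3)$ to $R_\alpha(t)$. On the other levels, uniformly, $\alpha_m\sim cM^2$ and $\log(\alpha_{m+1}/\alpha_m)\sim2/M$. With $x=t2^{-m}/(cM^2)$, Lemma A.1(iii) yields

$$\rho_{\alpha_m}(t2^{-m})\sim r(x),\qquad(\rho_{\alpha_m}-\rho_{\alpha_{m+1}})(t2^{-m})\sim\frac{x^2}{M(1+x)^2}.$$

Multiply by $2^{m-1}=t/(2cM^2x)$ and sum. The range of $x$ expands to $(0,\infty)$, so, with $\alpha'$ as in (2),

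$$R_\alpha(t)\sim\frac{t}{2cM^2}\,Q\Big(\frac t{cM^2}\Big),\qquad (R_\alpha-R_{\alpha'})(t)\sim\frac{t}{2cM^3\log2}\,P\Big(\frac t{cM^2}\Big).\tag{8}$$

For a sum $\sum_j\phi(2^jx)$, the Fourier coefficient of $x^{\mathrm ik\vartheta}$ is $(\log2)^{-1}\int_0^\infty\phi(x)x^{-1-\mathrm ik\vartheta}dx$. The beta integral

$$\int_0^\infty\frac{x^{-\mathrm iv}}{(1+x)^2}\,dx=\frac{\pi v}{\sinh(\pi v)}$$

then proves (3). After an integration by parts, it also shows that the coefficient of $x^{\mathrm i\vartheta}$ in $Q$ is

$$\widehat Q_1=\frac{\pi\vartheta}{2(\log2)(1+\mathrm i\vartheta)\sinh(\pi\vartheta)}\ne0.$$

(a) By (6),

$$\int\{R_\alpha(n_1f_1)+R_\alpha(n_2f_2)-2R_\alpha(n\bar f/2)\}=O\big[J_n\{(\beta_1-\beta_2)^2+\mathrm{JS}\}\big],$$

which is $o(nT_n+n\,\mathrm{JS})$. Directly from the definition, $R_\alpha(t)=\rho_{\alpha_1}(t/2)+2R_{\alpha'}(t/2)$. The remaining part of $U_n$ is therefore

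$$2\int(R_\alpha-R_{\alpha'})(n\bar f/2)+O(\log n),$$

which is asymptotic to $nT_n$ by (8) and $P(x/2)=P(x)$. Theorem 3.1 completes the proof of (a).

(b) By (8) and Theorem 3.1,

$$\log BF=\frac n{2cM^2}\Big\{W\Big(\frac n{cM^2}\Big)+o_P(1)\Big\},$$

where

$$W(x)=\int f\,\big\{\beta Q(\beta xf)+(1-\beta)Q((1-\beta)xf)-Q(xf)\big\}.$$

This is a continuous periodic function of $\log x$ with mean zero. Its first Fourier coefficient is

$$\widehat Q_1\,\{\beta^{1+\mathrm i\vartheta}+(1-\beta)^{1+\mathrm i\vartheta}-1\}\int f^{1+\mathrm i\vartheta}.$$

The middle factor vanishes only if $\beta^{\mathrm i\vartheta}=(1-\beta)^{\mathrm i\vartheta}=1$. Both $\beta$ and $1-\beta$ would then be powers of two, which forces $\beta=1/2$. Hence $W$ takes both signs.

The sequence $\log_2\{n/(cM^2)\}$ diverges with increments tending to zero. Every point of the circle is thus a limit point of its fractional part, and this gives both subsequences. ∎

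### Proof of Theorem 3.3

Put $\nu=n/q_0=n_i/q_i$. Then $\bar U_n=q_0\int(R_\alpha-R_{\alpha^0})(\nu\bar f)$, and Lemma A.1(iii) gives its order. Since $q_1f_1+q_2f_2=q_0\bar f$, the linear terms cancel in

$$U_n(f_1,f_2)-\bar U_n=\int\{q_1R_\alpha(\nu f_1)+q_2R_\alpha(\nu f_2)-q_0R_\alpha(\nu\bar f)\}.$$

By (6) this difference is $O(J_n\,\mathrm{JS})$, which is $o(n\,\mathrm{JS})$ when $\alpha_m\to\infty$. If instead $\inf_m\alpha_m\ge a\ge1$, its absolute value is at most $C(L,q_1,q_2)\,n\,\mathrm{JS}/a$, and we take $a$ large. Finally, $\sqrt{n\,\mathrm{JS}}=o(\bar U_n+n\,\mathrm{JS})$ because $\bar U_n\to\infty$. Apply Theorem 3.1. ∎

### Proof of Corollaries 3.4 and 5.1

The first row of the table is Theorem 3.2(a). Whenever Theorem 3.3 applies, the detection radius is $(n^{-1}\sum_m2^m\epsilon_m\omega_m^2)^{1/2}$. For a slow sequence, geometric summation on either side of $m_n$ gives

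$$\sum_m\ell_m2^{m/2}\omega_m^2\asymp\ell(n)\sqrt{J_n}.\tag{9}$$

Also $D_n\asymp\sum_{m\le m_n}\alpha_m2^{(1-2s/d)m}$.

In Corollary 3.4 and the last three rows, $D_n\lesssim\sqrt{J_n}$ and $\bar U_n\asymp\ell(n)\sqrt{J_n}$. The order of $J_n$ is $n$ in the third row, $n/(\log n)^2$ in the fourth, and $n^{2d/(4s+d)}$ in the fifth row and in Corollary 3.4.

In the second row $\epsilon_m=2^\gamma-1$, so $\bar U_n\asymp J_n\asymp n^{1/(1+\gamma)}$. The condition $\gamma<2s/d$ gives $D_n=o(J_n)$. ∎

### Proof of Theorem 4.1

*Step 1: an exact identity.* Let $N_B^{(i)}$ be the count of sample $i$ in $B$, and $N_B$ the pooled count. Put

$$h_m=g_{\alpha_m}-g_{2\alpha_{m+1}},\qquad k_m=g_{2\alpha_m}-g_{4\alpha_{m+1}}.$$

In the sum of the terms $\psi$, each cell below the root appears once as a child and once as a parent. Under $H_1$, a cell $B\in\mathcal P_m$ therefore contributes $h_m(N_B^{(1)})+h_m(N_B^{(2)})$.

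Under $H_0$, a cell $B\in\mathcal A_m$ contributes $k_m(N_B)$. A cell that is split in step 2 of Algorithm 1 contributes $g_{2\alpha_m}(N_B)-g_{2\alpha_m}(N_B)=0$. For every $B\in\mathcal P_m\setminus\mathcal A_m$, the two halves contribute $h_m(N_{B^0})+h_m(N_{B^1})$. Hence

$$\log BF=2g_{2\alpha_1}(n/2)-g_{4\alpha_1}(n)+\sum_{m\ge1}\sum_{B\in\mathcal P_m}X_B,\tag{10}$$

where

$$X_B=-h_m(N_B^{(1)})-h_m(N_B^{(2)})+\begin{cases}h_m(N_{B^0})+h_m(N_{B^1}),&B\notin\mathcal A_m,\\ k_m(N_B),&B\in\mathcal A_m.\end{cases}$$

The first two terms of (10) add to $O(\log n)$ by (7). The double sum separates into two parts, one for each cell of $\mathcal P_1$. Each of these cells has mass at most $1-1/(2L)$ under either density. By the transfer argument we may bound the fluctuations of each part under Poisson sampling, with intensities $nf_1/2$ and $nf_2/2$.

*Step 2: means.* For $B\in\mathcal P_m$, put

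$$\lambda_B=\frac n2\int_B\bar f,\qquad\mu_B=\frac n4\int_B(f_1-f_2),\qquad\zeta_B=\frac n2\Big(\int_{B^0}\bar f-\int_{B^1}\bar f\Big).$$

The counts $N_B^{(i)}$ have means $\lambda_B\pm\mu_B$, and the counts $N_{B^j}$ have means $\lambda_B\pm\zeta_B$. All these means are of order $\lambda_m:=n2^{-m}$. Define

$$\kappa_m=\frac{\alpha_m}{(\alpha_m+\lambda_m)^2},\qquad\tau_m=\lambda_m\kappa_m\lesssim2^{-|m-m_n|}.$$

We have

$$\Delta^2h_m(j)=\int_{\alpha_m}^{2\alpha_{m+1}}\frac{da}{(a+j)(a+j+1)}\asymp\frac{\alpha_m}{(\alpha_m+j)^2},\tag{11}$$

and $\Delta^2k_m(j)$ has the same order. By Lemma A.1(i), $\bar h_m''(\lambda)\asymp\kappa_m$ for $\lambda\asymp\lambda_m$. Thus, for $v=\mu_B$ or $v=\zeta_B$,

$$\bar h_m(\lambda_B+v)+\bar h_m(\lambda_B-v)-2\bar h_m(\lambda_B)\asymp\kappa_mv^2.$$

For the cells in $\mathcal A_m$ we also use

$$\bar k_m(2\lambda)-2\bar h_m(\lambda)=\rho_{\alpha_m}(\lambda)-\rho_{2\alpha_{m+1}}(\lambda).\tag{12}$$

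At $\lambda=\lambda_B$ this is positive and of order $\omega_m^2$, by Lemma A.1(iii).

Summing and using (9), we find that the Poisson mean of the double sum in (10) is $U+Z-S$. The three terms are nonnegative and satisfy

$$U\asymp\ell(n)\sqrt{J_n},\qquad Z\asymp\sum_m\kappa_m\sum_{B\in\mathcal P_m\setminus\mathcal A_m}\zeta_B^2,\qquad S\asymp\sum_m\kappa_m\sum_{B\in\mathcal P_m}\mu_B^2.$$

The series converge, since their $m$th terms are $O(n\tau_m)$.

*Step 3: variances.* Regard $X_B$ as a function of the four independent counts given by the sample and the half of $B$. For $B\notin\mathcal A_m$, adding a point of sample $i$ to $B^j$ changes $X_B$ by

$$\Delta h_m(N_{B^j})-\Delta h_m(N_B^{(i)}).$$

By (5), (11) and Lemma A.1(i), each of these two terms has variance $O(\lambda_m\kappa_m^2)$. Their means differ by $O\{\kappa_m(|\zeta_B|+|\mu_B|)\}$. Another application of (5) gives

$$\operatorname{Var}X_B\lesssim\tau_m^2+\tau_m\kappa_m(\zeta_B^2+\mu_B^2).\tag{13}$$

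For $B\in\mathcal A_m$, the change is $\Delta k_m(N_B)-\Delta h_m(N_B^{(i)})$. Differentiating (12) and using Lemma A.1(iii),

$$|\bar k_m'(2\lambda_B)-\bar h_m'(\lambda_B)|\lesssim\kappa_m\frac{\lambda_m}{\alpha_m+\lambda_m}\lesssim\kappa_m\sqrt{\lambda_m}.$$

Hence (13) holds for these cells too, with the term $\zeta_B^2$ omitted.

Cells at one level are independent, so level $m$ has variance $O\{2^m\tau_m^2+\tau_m(Z+S)\}$. Add the standard deviations over levels and transfer to fixed sample sizes. Since $\sqrt{J_n}=o(U)$, we obtain

$$\log BF=U+Z-S+O_P\big(\sqrt{J_n}+\sqrt{Z+S}\big)=U+Z-S+o_P(U+Z+S),\tag{14}$$

uniformly over $f_1,f_2\in\mathcal F(L)$.

*Step 4: part (a).* Let $v=f_1-f_2$, and let $\Pi_m$ denote averaging over the cells of $\mathcal P_m$. Then

$$S\asymp n\sum_m\tau_m\|\Pi_mv\|_2^2.\tag{15}$$

In particular $S\lesssim n\|v\|_2^2$. Since $J_n\asymp n^{2d/(4s+d)}$, we have $U\asymp n\delta_n^2$. If $c_1$ is small, then $S\le U/2$, and (14) shows that $\log BF\to\infty$.

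*Step 5: part (b).* Changing the digit $\xi_{e(m)}$ maps $B^0$ to $B^1$, preserves Lebesgue measure, and moves points by at most $2^{-e(m)/d}\le2^{-m^2/d}$. Thus $|\zeta_B|\lesssim\lambda_m2^{-s_0m^2/d}$. As $\kappa_m\lambda_m^2\le\alpha_m$,

$$Z\lesssim\sum_m2^m\alpha_m2^{-2s_0m^2/d}=O(1).$$

It remains to bound $S$ from below. The partition $\mathcal P_{m_n}$ refines a dyadic grid of side $\sigma\asymp J_n^{-1/d}$. Fix a power of two $p>s$, and group the grid into cubes of side $p\sigma$. On each cube, $v$ is within $O(\sigma^s)$ of a polynomial of degree less than $p$.

Averaging over the $p^d$ grid cells of a cube is injective on such polynomials. In one dimension, $p$ vanishing averages force $p$ distinct zeros, and the general case follows by taking tensor products. Equivalence of norms in finite dimensions and scaling therefore give a constant $c_4>0$ such that

$$\|\Pi_{m_n}v\|_2\ge c_4\|v\|_2-O(J_n^{-s/d}).$$

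Now $J_n^{-s/d}\asymp n^{-2s/(4s+d)}=o(\delta_n)$ and $\tau_{m_n}\asymp1$. By (15), $\|v\|_2\ge c_2\delta_n$ implies $S\gtrsim c_2^2\,n\delta_n^2$ for large $n$. If $c_2$ is large, then $S\ge2(U+Z)$, and (14) shows that $\log BF\to-\infty$. ∎
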